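\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Dis}{\mathcal{D}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{Sharp Approximation Ratios for Unbudgeted Adversaries\\ in the Friedkin--Johnsen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who sets the innate opinions of a social network so as to maximize discord in the Friedkin--Johnsen model must maximize a positive semidefinite quadratic form over a cube. For arbitrary forms of this kind, the best possible approximation ratio is $2/\pi\approx0.6366$. We ask: \emph{What is the right ratio for the forms that come from opinion dynamics?}

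We study adversaries without a budget constraint and find two new constants. For polarization, hyperplane rounding achieves $\frac12\ln^22+\frac{\pi^2}{24}\approx0.6515$ on every undirected network. For the sum of polarization and disagreement, it achieves $\ln2\approx0.6931$ on every undirected network. For disagreement alone, it achieves $\ln 2$ if the algebraic connectivity is at least $1/2$. Each constant is the exact worst-case integrality ratio of the semidefinite relaxation. The guarantees extend to networks with antagonistic ties, where improving any of them is NP-hard under the Unique Games Conjecture. As a consequence, we obtain sharp Grothendieck inequalities for inverse Laplacians and for their squares.
\end{abstract}

\section{Introduction}

Coordinated campaigns on social media often aim to divide a community, with little interest in which side wins. The Friedkin--Johnsen (FJ) model~\cite{FJ} makes this goal precise: an adversary changes the innate opinions of users, the network settles into an equilibrium, and the damage is the \emph{disagreement} or \emph{polarization} of that equilibrium~\cite{CR,GKT}. We use the word \emph{discord} for these measures and their combinations.

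Tu, Neumann and Gionis~\cite{TNG} studied the computational task of an adversary who sees only the network topology. They proved that maximizing disagreement is NP-hard even when the adversary may change every opinion. They also gave approximation algorithms, which round a semidefinite program (SDP) and then repair the budget. Their rounding step has the generic guarantee $2/\pi$~\cite{Rietz,Nes}, which is NP-hard to improve for general positive semidefinite matrices~\cite{BRS}.

Discord matrices, however, are functions of a graph Laplacian $L$. When ties are weak, the disagreement matrix is close to $L$ and the problem becomes {\sc MaxCut}. This is the regime of the hardness proof in~\cite{TNG}. When ties are strong, the disagreement matrix is close to the pseudoinverse $L^+$, and the polarization matrix is close to $(L^+)^2$. These matrices have entries of both signs, so the edge-by-edge analysis for {\sc MaxCut} does not apply. This leads to our question: \emph{How well can discord be maximized once the structure of the opinion dynamics is taken into account?}

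\para{Our Contributions.}
We consider adversaries without a budget constraint. Our results involve the constants
\[
\rho_1=\ln2=0.6931\ldots,\qquad \rho_2=\tfrac12\ln^22+\tfrac{\pi^2}{24}=0.6514\ldots
\]

First, we prove that on every network hyperplane rounding achieves $\rho_2$ for polarization and $\rho_1$ for the sum of polarization and disagreement. For disagreement alone it achieves $\rho_1$ if the algebraic connectivity is at least $1/2$ (Theorem~\ref{thm:main}). Without this assumption we do not determine the ratio for disagreement, but we show that it exceeds $0.643>2/\pi$ (Proposition~\ref{prop:all}).

Second, we show that $\rho_1$ and $\rho_2$ are the exact integrality ratios in these settings. Theorem~\ref{thm:main} also holds for signed networks, and there the two constants are the exact thresholds of polynomial-time approximability under the Unique Games Conjecture (Theorem~\ref{thm:tight}).

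Third, we introduce a way to analyze hyperplane rounding. The proof of the $2/\pi$ bound expands the expected value in tensor powers of the SDP solution and discards all terms but the first. We use the optimality conditions of the SDP to show that, for odd $j$, the $j$-th tensor power retains a $1/j$ fraction of the value, or a $1/j^2$ fraction for polarization.

\para{Related work.}
The closest work is~\cite{TNG}, which builds on the adversarial models of Chen and R\'acz~\cite{CR} and of Gaitonde, Kleinberg and Tardos~\cite{GKT}. The sum of polarization and disagreement was proposed as an index by Musco, Musco and Tsourakakis~\cite{MMT}. For the FJ model on signed networks, see~\cite{Zhou}.

Two sharp ratios for quadratic maximization over the cube are classical. One is $0.878\ldots$ for Laplacians~\cite{GW,FS,KKMO}, and the other is $2/\pi$ for positive semidefinite matrices~\cite{Rietz,Nes,BRS}. We are not aware of an earlier dimension-free guarantee above $2/\pi$ for inverse Laplacians or for discord matrices. Bri\"et, de Oliveira Filho and Vallentin~\cite{BOV} showed that SDP solutions of low rank round better, and we use a gain of this kind to pay for centering. Our lower bounds adapt the reduction of Khot, Kindler, Mossel and O'Donnell~\cite{KKMO} and use the Majority Is Stablest theorem~\cite{MOO}. A proof of the Unique Games Conjecture~\cite{Khot} was announced in 2026~\cite{UG}; we keep it as a hypothesis.

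\section{Preliminaries}

A network has $n\ge2$ nodes and undirected edges $e=uv$, each with a weight $w_e>0$ and a sign $\sigma_e\in\{\pm1\}$. Loops and parallel edges are allowed. Its Laplacian $L$ is given by
\begin{equation}\label{eq:lap}
x^\top Ly=\sum_{e=uv}w_e(x_u-\sigma_ex_v)(y_u-\sigma_ey_v).
\end{equation}
We consider two settings. In an \emph{ordinary network} all signs are $+1$, and we put $\Pi=I-\mathbf1\mathbf1^\top/n$. This is the setting of~\cite{CR,TNG}. In a \emph{signed network} the signs are arbitrary, and we put $\Pi=I$, so that polarization is measured from the neutral opinion~$0$. Let $\mu$ be the least eigenvalue of $L$ on the range of $\Pi$. For ordinary networks this is the algebraic connectivity.

Innate opinions $s\in[-1,1]^n$ lead to the equilibrium $z=(I+L)^{-1}s$. The \textbf{disagreement} is $\Dis=z^\top Lz$ and the \textbf{polarization} is $\Pol=z^\top\Pi z$. As quadratic forms in $s$, the measures $\Pol$ and $\Dis+\theta\Pol$, for $0\le\theta\le1$, have the matrices
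\[
A_{\Pol}=\Pi(I+L)^{-2},\qquad A_\theta=(L+\theta\Pi)(I+L)^{-2}.
\]

A \emph{field} $X$ assigns a vector $X_u$ of a Euclidean space to each node. Matrices indexed by the nodes act on fields coordinate by coordinate. We write $X\cdot Y$ and $|X|$ for the nodewise inner product and norm, and we put $\ip XY=\sum_uX_u\cdot Y_u$ and $\|X\|^2=\ip XX$. If $A\succeq0$ and $h$ lies in the range of $A$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\ip fh^2\le\ip f{Af}\,\ip h{A^+h}.
\end{equation}

\section{Problem definition and algorithms}

\begin{problem}\label{prob}
Given a network and $A\in\{A_\Pol,A_\theta\}$, compute $\OPT(A)=\max\{s^\top As: s\in[-1,1]^n\}$.
\end{problem}

On ordinary networks, after rescaling opinions to $[0,1]$, this is the problem of Chen and R\'acz with budget $k=n$. Since $s$ and $-s$ have the same discord, it is also the problem of an adversary who starts from the consensus $0$ and may radicalize at most $k$ users, for any $k\ge n/2$. The relaxation is
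\[
\SDP(A)=\max\{\ip V{AV}: V_u\in\R^n,\ |V_u|=1\text{ for all }u\}.
\]

\para{Algorithm.}
Compute an optimal field $V$, draw a standard Gaussian vector $r\in\R^n$, and return $s_u=\operatorname{sign}(V_u\cdot r)$. This is the hyperplane rounding of Goemans and Williamson~\cite{GW}.

\begin{theorem}\label{thm:main}
Consider an ordinary or a signed network, and suppose that
\begin{enumerate}
\item[(a)] $A=A_\theta$ with $0\le\theta\le1$ and $\mu+\theta\ge\frac12$, and $\rho=\rho_1$; or
\item[(b)] $A=A_\Pol$ and $\rho=\rho_2$.
\end{enumerate}
Then $\mathbb E[s^\top As]\ge\rho\,\SDP(A)$. For every fixed $\varepsilon>0$, Problem~\ref{prob} has a randomized polynomial-time $(\rho-\varepsilon)$-approximation algorithm on these instances.
\end{theorem}

The condition in (a) holds on every network when $\theta\ge\frac12$. For $\theta=0$ and small $\mu$ we have a weaker bound, proved in Appendix~\ref{app:all}.

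\begin{proposition}\label{prop:all}
On every ordinary network, the algorithm for $A=A_0$ satisfies $\mathbb E[s^\top As]\ge(\frac2\pi+\frac1{45\pi})\SDP(A)$.
\end{proposition}

Theorem~\ref{thm:main} also has a consequence that does not mention opinions.

\begin{corollary}
Let $S$ be the Laplacian of a connected graph with positive weights, or a symmetric, diagonally dominant, positive definite matrix. Then $\OPT((S^+)^p)\ge\rho_p\,\SDP((S^+)^p)$ for $p=1,2$, and neither constant can be increased.
\end{corollary}
\begin{proof}
In both cases $S$ has the form~\eqref{eq:lap}. For $L=KS$ and $K\to\infty$ we have $KA_1\to S^+$ and $K^2A_\Pol\to(S^+)^2$. Sharpness follows from the proof of Theorem~\ref{thm:tight}(a).
\end{proof}

We prove Theorem~\ref{thm:main} in Sections~\ref{sec:tensor}--\ref{sec:pol}, assuming an exact SDP optimum. Appendix~\ref{app:prec} treats approximate optima. The lower bounds are in Section~\ref{sec:hard}.

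\subsection{Tensor powers of an optimal solution}\label{sec:tensor}

Let $V$ be optimal, $T=\SDP(A)>0$, $G=AV$ and $\lambda=|G|$. By convexity, $\ip{Y}{AY}\ge T+2\ip{Y-V}G$ for every field $Y$. Hence $V_u$ maximizes $V_u\cdot G_u$ among unit vectors, and
\begin{equation}\label{eq:stat}
G=\lambda V,\qquad \ip G{A^+G}=\sum_u\lambda_u=T.
\end{equation}
Write $\frac2\pi\arcsin x=\sum_{j\text{ odd}}\gamma_jx^j$, where all $\gamma_j>0$, $\gamma_1=\frac2\pi$ and $\gamma_3=\frac1{3\pi}$. Since $\mathbb E[s_us_v]=\frac2\pi\arcsin(V_u\cdot V_v)$,
\begin{equation}\label{eq:expand}
\mathbb E[s^\top As]=T\sum_{j\text{ odd}}\gamma_ja_j,\qquad a_j=\frac{\ip{V^{\otimes j}}{AV^{\otimes j}}}T\ge0 .
\end{equation}
Integration by parts and the classical log-sine integrals give, for $p=1,2$,
\begin{equation}\label{eq:const}
\sum_{j\text{ odd}}\frac{\gamma_j}{j^p}=\frac2\pi\int_0^\infty t^{p-1}\arcsin(e^{-t})\,dt=\frac{2}{\pi p}\int_0^{\pi/2}|\ln\sin\phi|^p\,d\phi=\rho_p .
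\end{equation}
As $a_1=1$, it suffices to prove, for odd $j\ge3$, that $a_j\ge1/j$ in case (a) and $a_j\ge1/j^2$ in case (b). Fix such a $j$ and put $U=V^{\otimes j}$. We use two tools.

\para{A Lipschitz map.}
Let $\Theta(x)=|x|(x/|x|)^{\otimes j}$ and $\Theta(0)=0$. This map is odd, and $\Theta(G)=\lambda U$. If $t$ is the cosine of the angle between $x$ and $y$, then $|\Theta(x)-\Theta(y)|^2=(|x|-|y|)^2+2|x||y|(1-t^j)$. Since $1-t^j\le j(1-t)$,
\begin{equation}\label{eq:lip}
|\Theta(x)-\Theta(y)|^2\le j|x-y|^2-(j-1)(|x|-|y|)^2 .
\end{equation}

\para{The gain from correlations.}
On ordinary networks $A$ annihilates constant fields, so we lose value when $U$ has a nonzero mean. In that case the vectors $V_u$ are correlated, which yields a compensating gain.

Let $\E$ denote the average over a node $u$ drawn with probability $\lambda_u/T$. Primes refer to an independent second node. On ordinary networks $\E V=0$, because $\sum_uG_u=0$. Put
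\[
C=\E\,VV^\top,\qquad c=\|C\|_{\rm op},\qquad m_i=\E\E'(V\cdot V')^i=|\E V^{\otimes i}|^2 .
\]
Then $c^2\le m_2$ and $m_3^2\le m_2m_4$, and both $m_j$ and $m_{2j}$ are at most $m_{j-1}$.

Call a field $W$ \emph{linear} if $W_u=DV_u$ for a fixed linear map $D$. By~\eqref{eq:stat}, linear fields satisfy $AW=\lambda W$. Therefore
\begin{equation}\label{eq:gain}
a_j=\E\big[2U\cdot W-|W|^2\big]+\ip{U-W}{A(U-W)}/T .
\end{equation}
We need three linear fields.
\begin{itemize}
\item $W_1=V\otimes\E'V'^{\otimes(j-1)}$ has $U\cdot W_1=\E'(V\cdot V')^{j-1}$ and $|W_1|^2=m_{j-1}$.
\item For $j=3$, let $W_2$ be the average of $V\otimes C$ over the three cyclic shifts of its tensor indices. Then $U\cdot W_2=V^\top CV$ and $|W_2|^2=\frac13m_2+\frac23|CV|^2$. So $\E[U\cdot W_2]=m_2$ and $\E|W_2|^2\le\frac{1+2c}3m_2$.
\item For $j=3$, the field $W_3=(\E'U'V'^\top)V$ has $\E[U\cdot W_3]=m_4$ and $\E|W_3|^2\le c\,m_4$.
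\end{itemize}
Each can be rescaled so that $\E[U\cdot W]=\E|W|^2=:P$. Then $a_j\ge P$ by~\eqref{eq:gain}, and the three choices give, respectively,
\begin{equation}\label{eq:P}
P=m_{j-1},\qquad P\ge\frac{3m_2}{1+2c},\qquad P\ge\frac{m_4}c .
\end{equation}

\subsection{Maximizing the disagreement}\label{sec:dis}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\kappa=2-\theta$. On the range of $\Pi$ we have $A^+=L+\kappa I+(1-\theta)^2(L+\theta I)^{-1}$. The assumption gives $(1-\theta)^2/(\mu+\theta)\le\kappa$, so on this range
\[
L+\kappa I\preceq A^+\preceq L+2\kappa I .
\]
In particular $\ip G{(L+\kappa I)G}\le T$. Write $\|X\|_*^2=\ip X{(L+2\kappa I)X}$.

On a signed network, sum~\eqref{eq:lip} over the edges with $x=G_u$ and $y=\sigma_eG_v$. This gives $\|\lambda U\|_*^2\le jT$. Since $\ip U{\lambda U}=T$, inequality~\eqref{eq:cs} yields $a_j\ge1/j$.

On an ordinary network we keep the last term of~\eqref{eq:lip} and obtain
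\[
\|\lambda U\|_*^2\le jT-(j-1)\ip\lambda{L\lambda}-(j-2)\kappa\|\lambda\|^2\le jT-\tfrac{j-2}2\|\lambda\|_*^2 .
\]
The field $g=\lambda(U-\E U)$ sums to zero. By the triangle inequality and Cauchy--Schwarz,
\[
\ip g{A^+g}\le\big(\|\lambda U\|_*+\sqrt{m_j}\,\|\lambda\|_*\big)^2\le jT\Big(1+\frac{2m_j}{j-2}\Big).
\]
Let $W$ be one of the rescaled linear fields and let $h=g-\lambda W$. Using $\E W=0$ and $AW=\lambda W$, we get $\ip{U-W}h=T(1-P-m_j)$ and $\ip h{A^+h}=\ip g{A^+g}-TP$. Now~\eqref{eq:cs} and~\eqref{eq:gain} give
\begin{equation}\label{eq:aj}
a_j\ge P+\frac{(1-P-m_j)^2}{j\big(1+\frac{2m_j}{j-2}\big)-P}.
\end{equation}

\textbf{Case $j\ge5$.} Take $W_1$, so that $P\ge m_j$. Applying $x^2/y\ge2x/j-y/j^2$ to~\eqref{eq:aj},
\[
a_j\ge\frac1j+\Big(1-\frac1j\Big)^2P-\frac1j\Big(2+\frac2{j-2}\Big)m_j\ge\frac1j+\Big(\frac{16}{25}-\frac8{15}\Big)P\ge\frac1j .
\]

\textbf{Case $j=3$.} Take whichever of $W_2,W_3$ gives the larger $P$. We may assume $P<\frac13$. Then~\eqref{eq:P} gives $9c^2<1+2c$, so $c<\frac12$ and $m_2\le\frac23P$. Thus
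\[
m_3^2\le m_2m_4\le m_2^{3/2}P\le(2/3)^{3/2}P^{5/2}.
\]
The right side of~\eqref{eq:aj} is at least $\frac13$ if and only if $\frac43P-4m_3(1-2P)+m_3^2\ge0$. On $[0,\frac13]$ the function $P(1-2P)^4$ is largest at $P=\frac1{10}$, so
\[
\big(m_3(1-2P)\big)^4\le\tfrac8{27}\cdot\tfrac1{10}\cdot\big(\tfrac45\big)^4P^4\le\big(\tfrac P3\big)^4 .
\]
This proves $a_3\ge\frac13$.
\end{proof}

\subsection{Maximizing the polarization}\label{sec:pol}

Let $H=L+\Pi$. This is again a Laplacian of the form~\eqref{eq:lap}: we add a complete graph with weights $1/n$ in the ordinary setting, and negative loops of weight $1/4$ in the signed setting. We have $A=A_\Pol=(H^+)^2$, and $\|HG\|^2=T$ by~\eqref{eq:stat}.

The previous argument would now need a bound on $\|H\Theta(G)\|$, which a Lipschitz estimate does not provide. The next lemma replaces it. Its proof uses a monotone map, in the spirit of the Bellman function method.

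\begin{lemma}\label{lem:interp}
Let $\Psi$ be a map from $\R^n$ to a Euclidean space, odd in the signed setting, such that
\begin{equation}\label{eq:psi}
|\Psi(x)-\Psi(y)|^2\le j|x-y|^2-\tfrac j2(|x|-|y|)^2 .
\end{equation}
Let $0<N\le1\le F$. If a field $f$ satisfies $\Pi f=f$, $|f|\le F$ and $\ip f{\Psi(G)}\ge NT$, then
\[
\ip f{Af}\ge\frac{N^4}{F^2}\cdot\frac T{j^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a monotone map.} For $\beta>0$ let $\omega(b,x)=\big(\beta|x|+\frac{\beta^2}{2j}|b|^2\big)^{1/2}$ and
\[
\Phi(b,x)=\big(\omega b-2\Psi(x),\ jx/\omega\big),
\]
with $x/\omega=0$ at the origin. We claim that $(\Phi(y)-\Phi(y'))\cdot(y-y')\ge0$ for all $y,y'$.

The map $\Phi$ is continuous, and it is locally Lipschitz away from the origin. So it suffices to show $\dot\Phi\cdot(\dot b,\dot x)\ge0$ almost everywhere on each segment that avoids the origin. Let $\ell$ be the derivative of $|x|$ along the segment. Put $B=\frac\beta j\,b\cdot\dot b$ and $r=\beta|x|/\omega^2\in[0,1]$. Then $\omega\dot\omega=\frac\beta2(\ell+B)$. By~\eqref{eq:psi},
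$2\dot b\cdot\dot\Psi\le\omega|\dot b|^2+(j|\dot x|^2-\frac j2\ell^2)/\omega$. Hence
\[
\dot\Phi\cdot(\dot b,\dot x)\ge\frac{j\ell^2}{2\omega}+\dot\omega\Big(b\cdot\dot b-\frac{j|x|\ell}{\omega^2}\Big)
=\frac j{2\omega}\Big((1-r)(\ell^2+\ell B+B^2)+rB^2\Big)\ge0 .
\]

\emph{Step 2: summing over edges.} Let $b=H^+f\ne0$ and $\omega_u=\omega(b_u,G_u)$. Apply the claim to $(b_u,G_u)$ and $\sigma_e(b_v,G_v)$, and sum over the edges of $H$. In the signed setting this uses that $\Phi$ is odd. We obtain
\begin{equation}\label{eq:sum}
2NT\le\ip f{\omega b}+j\ip{HG}{G/\omega}\le F\ip{\omega}{|b|}+j\sqrt T\,\|\lambda/\omega\| .
\end{equation}

\emph{Step 3: choosing $\beta$.} Suppose for contradiction that $\|b\|<N^2\sqrt T/(jF)$. Choose $\beta$ so that $\|\omega\|^2=jT^{3/2}/(F\|b\|)$. Consider the unit vectors $o=\omega/\|\omega\|$, $t=|b|/\|b\|$ and $p=\sqrt{\lambda/T}$, omitting the nodes where $\omega_u=0$. Then~\eqref{eq:sum} reads
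\begin{equation}\label{eq:sum2}
2NT\le\big(jFT^{3/2}\|b\|\big)^{1/2}\big(\ip ot+\|p^2/o\|\big).
\end{equation}
We have $o^2=(1-\delta)p^2+\delta t^2$ with $\delta=\beta^2\|b\|^2/(2j\|\omega\|^2)$. Since $\beta T\le\|\omega\|^2$, we get $\delta\le\|b\|/(2F\sqrt T)<\frac14$. Using $t\le o/\sqrt\delta$, at every node
\[
\frac{|p^2-o^2|}o=\frac\delta{1-\delta}\cdot\frac{o+t}o\,|o-t|\le\frac{\sqrt\delta}{1-\sqrt\delta}\,|o-t|\le|o-t| .
\]
So $\|p^2/o\|^2=1+\|(p^2-o^2)/o\|^2\le1+\|o-t\|^2$, while $\ip ot=1-\frac12\|o-t\|^2$. The second factor in~\eqref{eq:sum2} is therefore at most $2$. The first is less than $NT$, a contradiction. Since $\ip f{Af}=\|b\|^2$, the lemma follows.
\end{proof}

On an ordinary network we must center $U$ before applying the lemma. Its unweighted mean may be large, but the next lemma shows that the cost does not depend on that mean. For a unit vector $e$, write $X^e=X\cdot e$ and $X^\perp=X-X^ee$.

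\begin{lemma}\label{lem:center}
On an ordinary network, let $W$ be linear and $R=U-W-\E U$. Let $q>0$ satisfy $q\ge\E[(U^e-W^e)U^e]$ for every unit vector $e$. Suppose that $0<N\le1\le F$, that $N\le\E[R\cdot U]-q^2/2$, and that $|R|^2+2q^2\le F^2$ at every node. Then
\[
a_j\ge\E\big[2U\cdot W-|W|^2\big]+\frac{N^4}{j^2F^2}.
\]
\end{lemma}

\begin{proof}
Write the unweighted mean of $R$ as $2q\zeta e$, with $\zeta\ge0$ and $|e|=1$. Put $\tau=(1+2\zeta^2)^{-1/2}$ and
\[
f=R^\perp+\tau(R^e-2q\zeta)e,\qquad \Psi(x)=\Theta(x)^\perp+\tau\big(\Theta(x)^e-\zeta|x|\big)e .
\]
Then $\Pi f=f$ and $\ip f{Af}\le\ip{U-W}{A(U-W)}$. For real $x,y$, Cauchy--Schwarz gives $\tau^2(x-\zeta y)^2\le x^2+y^2/2$. This shows $|f|^2\le|R|^2+2q^2$. Together with~\eqref{eq:lip} and $j-\frac32\ge\frac j2$, it also shows~\eqref{eq:psi}.

Let $\nu=\E U^e$. Since $\E R=0$ and $\E[R^eU^e]\le q-\nu^2$,
\begin{align*}
\ip f{\Psi(G)}/T-\E[R\cdot U]&=\tau^2\big(2\zeta^2(q-\E[R^eU^e])-2q\zeta\nu\big)\\
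&\ge\tau^2(2\zeta^2\nu^2-2q\zeta\nu)\ge-q^2/2 .
\end{align*}
Now apply Lemma~\ref{lem:interp} and~\eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
On a signed network, apply Lemma~\ref{lem:interp} with $f=U$, $\Psi=\Theta$ and $N=F=1$. On an ordinary network, put $m=m_{j-1}$ and $X=V\cdot V'$.

\textbf{Case $j\ge5$.} Take $W=W_1$. By~\eqref{eq:P} we may assume $m<1/j^2$. Since $U\cdot(W+\E U)=\E'[X^{j-1}+X^j]\ge0$, we have $|R|^2\le1+|W+\E U|^2\le1+4m$. Also $\E[R\cdot U]\ge1-2m$.

Next, $\E(U^e)^2\le\sqrt{m_{2j}}\le\sqrt m$ and $|W^e|\le\sqrt m$. So $\E[(U^e-W^e)U^e]\le m^{1/2}+m^{3/4}$, and we can take $q=\frac32\sqrt m$. Lemma~\ref{lem:center} with $N=1-\frac{25}8m$ and $F^2=1+\frac{17}2m$ gives $j^2a_j\ge j^2m+1-21m\ge1$.

\textbf{Case $j=3$.} By~\eqref{eq:P} we may assume $27m<1+2c$. As $c^2\le m$, this gives $c<\frac14$ and $m<\frac1{18}$. Take $W=2W_2$. Then
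\[
\E[2U\cdot W-|W|^2]\ge\tfrac83(1-c)m,\qquad \E[R\cdot U]\ge1-3m .
\]
Put $Q=V^\top CV=\E'X^2$, so that $\E Q^2\le cm$. At every node,
\begin{gather*}
U\cdot(W+\E U)=2Q+\E'X^3\ge Q,\qquad |W|^2\le\tfrac43m+\tfrac23Q,\\
2W\cdot\E U=4\E'[XQ']\le4\sqrt{Qcm}\le\tfrac43Q+3cm .
\end{gather*}
With $|\E U|^2\le m$, these give $|R|^2\le1+(\frac73+3c)m$.

To choose $q$, view $e$ as an $n\times n^2$ matrix $M$ of Frobenius norm $1$. Then $\E(U^e)^2\le\E|M^\top V|^2\le c$. Moreover, $W^e$ is a linear functional of $V$ of norm at most $2\sqrt m$, so $\E(W^e)^2\le4cm$. Thus $\E[(U^e-W^e)U^e]\le c+2c\sqrt m$, and we can take $q=(1+2c)\sqrt m$.

Let $y=3m+q^2/2=(\frac72+2c+2c^2)m<\frac14$. Since $(\frac73+3c)m+q^2\le6m$, Lemma~\ref{lem:center} applies with $N=1-y$ and $F^2=1+2y$. We have $N^4/F^2\ge(1-y)^6\ge1-6y+10y^2$ and $10y^2\ge120c^2m$. Therefore
\[
9a_3-1\ge24(1-c)m-6y+120c^2m=3m(1-6c)^2\ge0 .\qedhere
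\]
\end{proof}

\subsection{Computational hardness}\label{sec:hard}

We use the Unique Games Conjecture in the following standard form. An instance is a regular loopless graph whose edges carry bijections between the label sets $[d]$ of their endpoints. For every $\eta>0$ there is a $d$ for which it is NP-hard to distinguish instances where some labeling satisfies a $1-\eta$ fraction of the edges from instances where none satisfies more than an $\eta$ fraction.

\begin{theorem}\label{thm:tight}
Fix $\varepsilon>0$. Let $(A,p)$ be $(A_\theta,1)$ with $0\le\theta\le1$, or $(A_\Pol,2)$.
\begin{enumerate}
\item[(a)] There is an ordinary network with $\mu\ge1$ and $\OPT(A)\le(\rho_p+\varepsilon)\SDP(A)$.
\item[(b)] Under the Unique Games Conjecture, it is NP-hard to approximate $\OPT(A)$ within a factor $\rho_p+\varepsilon$ on signed networks with $\mu\ge1$.
\end{enumerate}
\end{theorem}

For $g\colon\{\pm1\}^d\to[-1,1]$ let $\Inf_i^{\le k}(g)=\sum_{S\ni i,|S|\le k}\hat g(S)^2$. These influences sum to at most $k$. The Majority Is Stablest theorem~\cite[Theorem~4.4]{MOO} implies the following. For $r\in[0,1)$ and $\varepsilon>0$ there are $k$ and $\delta>0$ such that $\max_i\Inf_i^{\le k}(g)\le\delta$ implies
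\begin{equation}\label{eq:mis}
\sum_{S\ne\emptyset}r^{|S|}\hat g(S)^2\le\tfrac2\pi\arcsin r+\varepsilon .
\end{equation}
Indeed, the theorem compares $g$ with the Gaussian threshold function of the same mean. For a threshold $a$, the corresponding quantity is $\frac2\pi\int_0^re^{-a^2/(1+x)}(1-x^2)^{-1/2}dx$, which is largest at $a=0$.

Both parts use one construction. Consider functions on $\Omega=\mathcal V\times\{\pm1\}^d$, where $\mathcal V$ is finite and inner products are now averages. Let $\mathcal N$ be the Laplacian of the cubes with edge weights $\frac12$. It multiplies the Fourier coefficient of $S$ by $|S|$. Let $\mathcal U$ be a symmetric operator of the form $(\mathcal Uf)(v,x)=\mathbb E f(v',x\circ\pi)$, where the law of the vertex $v'$ and the permutation $\pi$ depends only on $v$. Then $\mathcal U$ commutes with $\mathcal N$. Put
\[
\mathcal L=\mathcal N+K(I-\mathcal U),\qquad L=K\mathcal L,\qquad f^\circ=f-\mathbb E_xf .
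\]
On the invariant subspace $\{f=f^\circ\}$ we have $\mathcal L\succeq I$. On this subspace, therefore, $K^pA$ and $\mathcal L^{-p}$ agree up to a factor $1+O(1/K)$.

Call a family of such operators $\mathcal U$, indexed by $K\to\infty$, \emph{smoothing} if the following holds for all fixed $k,\delta$. The fraction of $v$ with $\max_i\Inf_i^{\le k}((\mathcal Uh)(v,\cdot))>\delta$ tends to zero, uniformly over $h\colon\Omega\to[-1,1]$.

\begin{lemma}\label{lem:smooth}
For a smoothing family, $\limsup_{K\to\infty}\sup_{|f|\le1}\ip{f^\circ}{\mathcal L^{-p}f^\circ}\le\rho_p$.
\end{lemma}
\begin{proof}
Fix $t>0$. Expanding the exponential gives $e^{-tK(I-\mathcal U)/2}f=e^{-tK/2}f+\mathcal Uh$ for some $h$ with $|h|\le1$. Hence
\[
\ip{f^\circ}{e^{-t\mathcal L}f^\circ}\le\|e^{-t\mathcal N/2}(\mathcal Uh)^\circ\|^2+3e^{-tK/2}\le\tfrac2\pi\arcsin(e^{-t})+o(1)
\]
uniformly in $f$, by~\eqref{eq:mis}. The left side is also at most $e^{-t}$. Since $\mathcal L^{-p}f^\circ=\int_0^\infty t^{p-1}e^{-t\mathcal L}f^\circ dt$, dominated convergence and~\eqref{eq:const} finish the proof.
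\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Let $\mathcal V$ be a single point, let $K$ be odd, and split $d=K^2$ coordinates into $K$ blocks of size $K$. Let $\mathcal U$ average over the permutations that preserve each block. The coordinates of a block have equal influence on $\mathcal Uh$, so each $\Inf_i^{\le k}$ is at most $k/K$ and the family is smoothing. By Lemma~\ref{lem:smooth}, the optimum for $\mathcal L^{-p}$ is at most $\rho_p+o(1)$.

Let $y(x)\in\R^K$ be the vector of block sums divided by $K$. Then $\mathcal Ly=y$, $\|y\|=1$ and $\operatorname{Var}|y|^2\le2/K$. The unit field $V=y/|y|$ has mean zero and satisfies $\|V-y\|^2\le2/K$. So the SDP value for $\mathcal L^{-p}$ is at least $(1-\sqrt{2/K})^2$.

(b) Take a Unique Games instance on $\mathcal V$ with $\eta=K^{-2}$. Let $\mathcal U$ pick a random edge $vv'$ together with its bijection $\pi$ from the labels of $v'$ to those of $v$. Restrict $L$ to the functions that are odd in $x$, all of which satisfy $f=f^\circ$. The restriction is the Laplacian of a signed network on the nodes $(v,x)$ with $x_1=1$: an edge to $(v',x')$ with $x'_1=-1$ becomes a negative edge to $(v',-x')$. This network has $\mu\ge K$, and it has polynomial size for fixed $K$.

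If a labeling $\ell$ satisfies a $1-\eta$ fraction of the edges, then $f(v,x)=x_{\ell(v)}$ has $\ip f{\mathcal Lf}\le1+1/K$. By Jensen's inequality, $\ip f{\mathcal L^{-p}f}\ge(1+1/K)^{-p}$.

Now suppose that no labeling satisfies more than an $\eta$ fraction. Fix $k$, $\delta$ and $h$. Give each $v$ a random label from among those with $\Inf_i^{\le k}((\mathcal Uh)(v,\cdot))>\delta$ or $\Inf_i^{\le k}(h(v,\cdot))\ge\delta/2$, or any label if there is none. There are at most $3k/\delta$ such labels. If $v$ has a label of the first kind, then by convexity of influences at least a $\delta/2$ fraction of its edges match that label to one of the second kind. So the fraction of such $v$ is at most $\eta\cdot\frac2\delta(\frac{3k}\delta)^2$. These instances thus form a smoothing family, and their optimum for $\mathcal L^{-p}$ is at most $\rho_p+o(1)$. A large constant $K$ gives the theorem.
\end{proof}

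\section{Conclusion}

For an adversary without a budget, we determined the exact worst-case ratio of the semidefinite relaxation for polarization and for the sum of polarization and disagreement. We did the same for disagreement on networks of algebraic connectivity at least $1/2$. On signed networks, under the Unique Games Conjecture, these ratios are the limits of efficient computation.

Three questions remain open. For disagreement on arbitrary ordinary networks, we only place the ratio between $0.643$ and $\ln2$. Our hardness reduction needs negative edges, so a stronger relaxation might beat $\rho_1$ or $\rho_2$ on ordinary networks. Finally, our results do not cover small budgets.

\appendix
\section{Omitted Proofs and Discussions}

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

Disagreement is additive over components, so assume that the network is connected. By~\eqref{eq:expand} it suffices to show $a_3\ge\frac1{15}$. On the range of $\Pi$ we have $A^+=L+2I+L^+$. Write $\|X\|_\circ^2=\ip X{(L+2I)X}$ and $\alpha=\ip G{L^+G}/T\in[0,1]$, so that $\|G\|_\circ^2\le(1-\alpha)T$. Since $A=\int_0^\infty(1-t)e^{-t}e^{-tL}dt$ and $e^{-tL}$ is stochastic, we have $\lambda\le\int_0^\infty|1-t|e^{-t}dt<1$.

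Let $\Lambda=\operatorname{diag}(\lambda)$. The matrix $M=(\Lambda+2L)^{-1}\Lambda$ has nonnegative entries and row sums $1$. Put $\xi=MU$ and $g=\lambda(U-\xi)=2L\xi$. Then $|\xi|\le1$ and $\ip\xi{L\xi}=\frac12\ip\xi{\lambda(U-\xi)}\le T/8$. Hence $\ip g{L^+g}\le T/2$.

By~\eqref{eq:lip}, $\|\lambda U\|_\circ^2+2\|\lambda\|_\circ^2\le3(1-\alpha)T$. The identity $\lambda_u\xi_u-\lambda_v\xi_v=(\lambda_u-\lambda_v)\xi_u+\lambda_v(\xi_u-\xi_v)$ gives $\|\lambda\xi\|_\circ\le\|\lambda\|_\circ+\sqrt{T/8}$. Therefore
\[
\ip g{A^+g}\le T\Big[\Big(\sqrt{\tfrac92(1-\alpha)}+\sqrt{\tfrac18}\Big)^2+\tfrac12\Big].
\]
For every field $X$ and every $t\in[0,1]$, splitting $G=tG+(1-t)G$ gives
\[
2\ip GX-\ip X{(\Lambda+2L)X}\le t^2T+(1-t)^2\alpha T/2 .
\]
Taking $t=\frac\alpha{2+\alpha}$ and maximizing over $X$ shows $\ip G{MV}\le\frac\alpha{2+\alpha}T$. Since $1-x^3\ge\frac34(1-x)$ on $[-1,1]$,
\[
\ip Ug=\sum_{u,v}\lambda_uM_{uv}\big(1-(V_u\cdot V_v)^3\big)\ge\frac34\big(T-\ip G{MV}\big)\ge\frac{3T}{4(1+\alpha/2)} .
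\]
Finally, $(1+\frac\alpha2)\sqrt{1-\alpha}\le1$ and $1+\frac\alpha2\le\frac32$. So~\eqref{eq:cs} gives $a_3\ge\frac9{16}\big/\big(\frac{225}{32}+\frac98\big)=\frac2{29}>\frac1{15}$.\qed

\subsection{Approximate SDP solutions}\label{app:prec}

In polynomial time we can compute a feasible field $V^0$ of value at least $(1-\delta)\SDP(A)$. Put $G=AV^0$, $\lambda=|G|$ and $T=\sum_u\lambda_u$. Round the field $V=G/\lambda$, keeping $V_u=V^0_u$ where $\lambda_u=0$. Then
\[
(1-\delta)\SDP(A)\le\ip G{A^+G}\le T\le\SDP(A),\qquad \ip{V-V^0}{A(V-V^0)}\le\delta\,\SDP(A).
\]
The proof of Theorem~\ref{thm:main} uses optimality only through four facts: $G=\lambda V$, $\ip G{A^+G}\le T$, $a_1=1$, and $A(DV)=\lambda DV$. The first two remain exact, and $a_1\ge1$ by~\eqref{eq:cs}. The last holds with $DV^0$ on the left side.

Every map $D$ that we used has operator norm at most $n^2$. For the rescaled $W_3$ this follows from $m_4\ge n^{-2}$. By Cauchy--Schwarz, each bound on $a_j$ therefore changes by at most $\operatorname{poly}(n,j)\sqrt\delta$. Discarding the terms with $j>J$ in~\eqref{eq:expand} costs at most $1/J$. With $J=\lceil4/\varepsilon\rceil$ and an inverse-polynomial $\delta$, the expected ratio is at least $\rho-\varepsilon/2$. No outcome exceeds $\SDP(A)$, so the best of $O(1/\varepsilon)$ independent roundings has ratio at least $\rho-\varepsilon$ with probability at least $2/3$.

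\end{document}
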